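\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{A\hspace{-3pt}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\bA}{\bar{\mathbf{A}}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\dK}{\mathsf{d}_K}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{A short proof of the Berry--Esseen and bootstrap bounds for\\
Linear Stochastic Approximation with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

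\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two theorems of Samsonov, Sheshukova, Moulines and Naumov on Polyak--Ruppert averaged Linear Stochastic Approximation (LSA) with Markovian noise: the Berry--Esseen bound of order $n^{-1/4}$, and the validity of the multiplier subsample bootstrap with rate $n^{-1/10}$. After one change of variables, both follow from one-step recursions and elementary martingale estimates. We use no random matrix products, couplings, concentration inequalities for Markov chains or martingale limit theorems. The argument also removes the logarithmic factors from the first rate and reduces their power in the second.
\end{abstract}

\section{Introduction}
Stochastic approximation algorithms in reinforcement learning, such as temporal difference (TD) learning, are usually run along one trajectory of a Markov chain. A confidence interval for their output rests on two approximations. The law of the error is replaced by a Gaussian law, and the unknown variance is replaced by an estimate. A finite-sample guarantee has to quantify both.

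We consider the LSA procedure for a linear system $\bA\ts=\bar{\mathbf b}$ in $\R^d$. Given a Markov chain $(Z_k)_{k\ge0}$, step sizes $\alpha_k$ and a deterministic $\theta_0$, it computes
\begin{equation}\label{eq:lsa}
\theta_k=\theta_{k-1}-\alpha_k\{\mathbf A(Z_k)\theta_{k-1}-\mathbf b(Z_k)\},
\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k .
\end{equation}
For a unit vector $u$, Samsonov et al.\ \cite{SSMN} proved that $\sqrt n\,u^\top(\bar\theta_n-\ts)$ approaches its Gaussian limit at rate $n^{-1/4}$ (their Theorem~1 and Corollary~1). They also proved that a block bootstrap approximates its law at rate $n^{-1/10}$ (their Theorem~2). Both rates hold up to logarithms. We reprove both theorems, with the following simplifications.
\begin{itemize}
\item We shift the iterates by a solution of the Poisson equation before estimating anything. The resulting recursion gives the last-iterate moments by induction, and the remainder of every block average by summation. This replaces the perturbation expansion, the stability theory of random matrix products and the coupling argument of \cite{SSMN}.
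\item We treat the leading martingale through a recursion for its characteristic function. The random conditional variances enter through a single covariance, so they need not be concentrated or made deterministic by stopping.
\item We view the bootstrap standard deviation as a Euclidean norm. The triangle inequality reduces it to a sum of squared martingale increments over blocks, which splits into martingales along residue classes. This replaces the concentration theorem for quadratic forms of Markov chains \cite{MNS}.
\end{itemize}
Apart from elementary inequalities, the only probabilistic result that we quote is Esseen's smoothing inequality.

Section~\ref{sec:related} discusses earlier work and the origin of our tools. Section~\ref{sec:gauss} treats the Gaussian approximation and Section~\ref{sec:boot} the bootstrap. The appendix proves all auxiliary statements.

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $\F_k=\sigma(Z_0,\dots,Z_k)$. The Kolmogorov distance $\dK(X,Y)=\sup_x|\PP(X\le x)-\PP(Y\le x)|$ is applied both to random variables and to laws. A \emph{constant} depends only on $\tmix$, $C_{\mathbf A}$, $\|\eps\|_\infty$, $\lambda_{\min}(\Sigma_\eps)$, $c_0$, $\gamma$, $g$ and the extreme eigenvalues of $L$, all introduced in Section~\ref{sec:gauss}. In particular, constants do not depend on $n$, $k_0$, $\theta_0$, $u$, the block length or the law of $Z_0$. The notation $x\lesssim y$ means $x\le Cy$ for a constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

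\section{Related works}\label{sec:related}
The closest work is \cite{SSMN}, and we keep its outer scheme. The error is a weighted martingale plus a remainder, the remainder is estimated in $L^p$ with $p\asymp\log n$, and the bootstrap is reduced to variance estimation for the noise. The difference lies in how these steps are proved. In \cite{SSMN} the remainder is handled by the expansion of \cite{AMP}, matrix product bounds based on \cite{HNTW}, and Berbee's coupling. The martingale is handled by Bolthausen's theorem \cite{Bolt}, a stopping argument from \cite{Fan}, and concentration for Markov chains. The variance estimate relies on \cite{MNS}.

Other rates under Markovian noise appear in \cite{Srikant,WWR}. More recently, Zhang and Xie \cite{ZX} obtained the rate $n^{1/2-\gamma}+n^{\gamma-1}$ for steps of order $k^{-\gamma}$, in Wasserstein distances of fixed order. Their result is multivariate and covers nonlinear recursions. It uses Stein couplings and takes the last-iterate moment bound as an assumption. Cai, Qin and Zhang \cite{CQZ} use exchangeable pairs to treat $d=1$ when the kernel is dominated by a multiple of its invariant law. They obtain the rate $n^{1/2-\gamma}$ at the finite-sample variance and show that it is sharp. Sharp rates for independent observations are given in \cite{BMNS}.

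Our individual tools are known, and our contribution is to show that together they suffice. The Poisson decomposition of the noise is classical \cite{BMP}. So is the idea of absorbing its telescoping part into the iterate, see \cite{KY,Liang}. Related Lyapunov arguments for moments appear in \cite{SY,HKM}. The averaging weights come from \cite{PJ}, and the order $n^{\gamma-1}$ of the variance error is known from \cite{WLWR,SSMN}. Lemma~\ref{lem:smooth} is the $2$-smoothness of $L^p$ \cite{Pinelis,Rio09,RX}, whose matrix version underlies \cite{HNTW}. Appendix~\ref{app:mart} is Lindeberg's method in Fourier form, with covariances telescoped as in \cite{Rio97}; see also \cite{DMR}. Splitting a dependent sum along residue classes is a device of Hoeffding \cite{Hoeffding}.

\section{Gaussian approximation for averaged LSA with Markov noise}\label{sec:gauss}
Set $\Delta_k=\theta_k-\ts$, $\tA(z)=\mathbf A(z)-\bA$ and $\eps(z)=\mathbf A(z)\ts-\mathbf b(z)$. Then \eqref{eq:lsa} reads
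\begin{equation}\label{eq:error}
\Delta_k=(\Id-\alpha_k\bA)\Delta_{k-1}-\alpha_k\{\eps(Z_k)+\tA(Z_k)\Delta_{k-1}\}.
\end{equation}

\begin{assum}
The chain $(Z_k)$ has kernel $\MK$ and invariant law $\pi$. For some integer $\tmix\ge1$ and all $k\ge0$, the total variation distance between any two of the laws $\MK^k(z,\cdot)$ is at most $4^{-\lfloor k/\tmix\rfloor}$.
\end{assum}
Put $\rho=4^{-1/\tmix}$. For bounded measurable $f$ with vector or matrix values, A1 gives
\begin{equation}\label{eq:mixing}
\|\MK^kf-\pi(f)\|_\infty\le8\rho^k\|f\|_\infty .
\end{equation}

\begin{assum}
We have $\pi(\mathbf A)=\bA$ and $\pi(\mathbf b)=\bar{\mathbf b}$, and $-\bA$ is Hurwitz. The quantities $C_{\mathbf A}=\sup_z\|\mathbf A(z)\|$ and $\|\eps\|_\infty=\sup_z\|\eps(z)\|$ are finite, and the matrix
\[
\Sigma_\eps=\pi(\eps\eps^\top)+\sum_{j\ge1}\E_\pi\bigl[\eps(Z_0)\eps(Z_j)^\top+\eps(Z_j)\eps(Z_0)^\top\bigr]
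\]
is positive definite.
\end{assum}
Under A2, the matrix $L=\int_0^\infty e^{-t\bA^\top}e^{-t\bA}\,dt$ is positive definite and solves $\bA^\top L+L\bA=\Id$.

\begin{assum}
For $k\ge0$, $\alpha_k=c_0(k+k_0)^{-\gamma}$ with $c_0>0$ and $\gamma\in[1/2,1)$. For a fixed $g>0$ we have $g(\log n)^{1/\gamma}\le k_0\le n$, and $n$ exceeds a sufficiently large constant $n_0$.
\end{assum}
These conditions are implied by those of \cite{SSMN}. That paper prescribes a particular $g$, and its sample size condition (A$'$3 in its appendix) forces $k_0^\gamma\le n^{1-\gamma}$, hence $k_0\le n$. It writes $\Sigma_\eps$ in an unsymmetrized way that gives the same quadratic form.

For $0\le k\le m\le n$, with the usual conventions for empty sums and products, define
\[
G_{k+1:j}=\prod_{\ell=k+1}^{j}(\Id-\alpha_\ell\bA),\qquad
Q_{k,m}=\alpha_k\sum_{j=k}^{m-1}G_{k+1:j}.
\]
The finite-sample and limiting variances are those of \cite{SSMN}:
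\[
\sigma_n^2(u)=\frac1n\sum_{k=2}^{n-1}u^\top Q_{k,n}\Sigma_\eps Q_{k,n}^\top u,
\qquad \sigma^2(u)=u^\top\bA^{-1}\Sigma_\eps\bA^{-\top}u .
\]

\begin{theorem}\label{th:BE}
Assume A1--A3. For every unit vector $u$, every $\theta_0$ and every law of $Z_0$,
\begin{equation}\label{eq:BE}
\dK\Bigl(\frac{\sqrt n\,u^\top(\bar\theta_n-\ts)}{\sigma_n(u)},\N(0,1)\Bigr)
\lesssim\frac1{n^{1/4}}+\frac1{n^{\gamma-1/2}}+\frac{k_0^\gamma\|\theta_0-\ts\|}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:mixing}, the functions $h=\sum_{j\ge1}\MK^j\eps$ and $H=\sum_{j\ge1}\MK^j\tA$ are bounded by constants. They satisfy $\MK(\eps+h)=h$ and $\MK(\tA+H)=H$. Hence
\begin{equation}\label{eq:md}
\mu_k=\eps(Z_k)+h(Z_k)-h(Z_{k-1}),\qquad
\Lambda_k=\tA(Z_k)+H(Z_k)-H(Z_{k-1})
\end{equation}
are bounded martingale differences. Define $M$ and $D$ by
\begin{equation}\label{eq:MD}
n\,u^\top(\bar\theta_n-\ts)=M+D,\qquad M=-\sum_{k=2}^{n-1}u^\top Q_{k,n}\mu_k ,
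\end{equation}
and put $s=\sqrt n\,\sigma_n(u)$. Lemma~\ref{lem:weights} shows that $s\asymp\sqrt n$. Corollary~\ref{cor:D} shows that, with probability at least $1-1/n$,
\[
|D|/s\le\delta:=C\bigl(n^{1/2-\gamma}+k_0^\gamma\|\Delta_0\|/\sqrt n\bigr).
\]
Proposition~\ref{prop:mart} shows that $\dK(M/s,\N(0,1))\lesssim n^{-1/4}$. The standard normal distribution function $\Phi$ is $1$-Lipschitz, so
\begin{equation}\label{eq:perturb}
\dK\bigl((M+D)/s,\N(0,1)\bigr)\le\dK\bigl(M/s,\N(0,1)\bigr)+\delta+\PP(|D|>s\delta).
\end{equation}
This proves \eqref{eq:BE}.
\end{proof}

To change the variance we use, for $\sigma>0$ and $\sigma'\ge0$, the bound
\begin{equation}\label{eq:compare}
\dK\bigl(\N(0,\sigma'^2),\N(0,\sigma^2)\bigr)\le2|\sigma'/\sigma-1|.
\end{equation}
It is trivial if $\sigma'<\sigma/2$. Otherwise it follows from $|\partial_r\Phi(x/r)|\le1/r\le2$ for $r\ge1/2$. Since $|\sigma_n(u)/\sigma(u)-1|\lesssim n^{\gamma-1}$ by Lemma~\ref{lem:weights}, we obtain the following.

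\begin{corollary}\label{cor:BE}
Under A1--A3, the bound \eqref{eq:BE} holds with $\sigma(u)$ in place of $\sigma_n(u)$, once $n^{\gamma-1}$ is added to its right-hand side. For $\gamma=3/4$ the distance is at most $C(n^{-1/4}+k_0^{3/4}\|\theta_0-\ts\|n^{-1/2})$.
\end{corollary}

\paragraph{Discussion.} The bound $\mathrm B_n$ of \cite[Theorem~1]{SSMN} contains the three terms of \eqref{eq:BE}, with the first multiplied by $(\log n)^{3/4}$ and the second by $(\log n)^{5/2}$. The factor $k_0^\gamma$ appears there inside the coefficient $\mathrm C^{\mathsf D}_1$. Thus \eqref{eq:BE} is at least as strong in $n$, $k_0$ and $\theta_0$. Unlike \cite{SSMN}, we do not write out the constants. Under the assumptions of that paper, however, our third term is at most $\|\theta_0-\ts\|n^{1/2-\gamma}$. For a fixed problem and starting point our bound is therefore $o(\mathrm B_n)$, and for large $n$ it yields their inequality with their constants.

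\section{Validity of the multiplier subsample bootstrap}\label{sec:boot}
We recall the procedure of \cite{MZ} in the form used in \cite{SSMN}. Take an integer block length $1\le b\le n/2$. Put $N=n-b+1$ and $\bar\theta_{b,t}=b^{-1}\sum_{k=t}^{t+b-1}\theta_k$. With i.i.d.\ standard normal $w_t$, independent of the chain, set
\[
\bar\theta_{n,b}(u)=\sqrt{\frac bN}\sum_{t=0}^{N-1}w_t\,u^\top(\bar\theta_{b,t}-\bar\theta_n),
\qquad
\hat\sigma^2(u)=\frac bN\sum_{t=0}^{N-1}\bigl(u^\top(\bar\theta_{b,t}-\bar\theta_n)\bigr)^2 .
\]
Let $\PP^{\mathsf b}$ denote conditional probability given the chain. Under $\PP^{\mathsf b}$ the law of $\bar\theta_{n,b}(u)$ is exactly $\N(0,\hat\sigma^2(u))$. So only the overlapping batch means estimator $\hat\sigma^2(u)$ needs to be studied.

\begin{proposition}\label{prop:var}
Assume A1--A3. For every unit vector $u$, every $\theta_0$ and every law of $Z_0$, with probability at least $1-1/n$,
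\[
|\hat\sigma(u)-\sigma(u)|\lesssim
\mathcal E_{n,b}:=(\log n)^{3/2}\sqrt{\frac bn}+\frac{\sqrt{n^\gamma\log n}+k_0^\gamma\|\theta_0-\ts\|}{\sqrt b}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:var}.

\begin{theorem}\label{th:boot}
Assume A1--A3 with $\gamma=3/5$, and let $b=\lceil n^{4/5}\rceil$. For every unit vector $u$, every $\theta_0$ and every law of $Z_0$, with probability at least $1-1/n$,
\[
\sup_{x\in\R}\bigl|\PP(\sqrt n\,u^\top(\bar\theta_n-\ts)\le x)-\PP^{\mathsf b}(\bar\theta_{n,b}(u)\le x)\bigr|
\lesssim\frac{(\log n)^{3/2}}{n^{1/10}}+\frac{k_0^{3/5}\|\theta_0-\ts\|}{n^{2/5}}.
\]
\end{theorem}

\begin{proof}
Compare both laws with $\N(0,\sigma^2(u))$. Use Corollary~\ref{cor:BE} for the first, and \eqref{eq:compare} with Proposition~\ref{prop:var} for the second. With probability at least $1-1/n$, the supremum is at most
\[
C\bigl(n^{-1/4}+n^{1/2-\gamma}+n^{\gamma-1}+\mathcal E_{n,b}\bigr).
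\]
Now substitute the values of $\gamma$ and $b$.
\end{proof}

\paragraph{Discussion.} Theorem~\ref{th:boot} gives \cite[Theorem~2]{SSMN}. In the explicit form of that result, $n^{-1/10}$ is multiplied by $(\log n)^5$ and by powers of $k_0$, and the initial condition contributes a term of order $k_0^\gamma\|\theta_0-\ts\|n^{-1/4}\log n$. With $\gamma=1/2+\eta$ and $b=\lceil n^{3/4}\rceil$, Proposition~\ref{prop:var} also gives the variance estimation rate $n^{-1/8+\eta/2}$ of \cite[Corollary~2]{SSMN}, up to logarithms.

\section{Conclusion}
The Gaussian and bootstrap approximations of \cite{SSMN} follow from one corrected recursion, the smoothness of $L^p$ and Esseen's inequality. Mixing enters only twice: it bounds the solutions of the Poisson equation, and it makes the conditional covariance of $\mu_k$ forget the past. Our martingale argument is one-dimensional. It would be interesting to find an equally short proof for convex sets in $\R^d$.

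\begin{thebibliography}{99}\small
\bibitem{AMP} R.~Aguech, E.~Moulines, P.~Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. \emph{SIAM J. Control Optim.}, 39(3), 2000.
\bibitem{BMP} A.~Benveniste, M.~M\'etivier, P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{Bolt} E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.}, 10(3), 1982.
\bibitem{BMNS} B.~Butyrin, E.~Moulines, A.~Naumov, S.~Samsonov. Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic approximation. arXiv:2611.15442, 2026.
\bibitem{CQZ} Z.-J.~Cai, Y.-J.~Qin, Z.-S.~Zhang. Berry--Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538, 2026.
\bibitem{DMR} J.~Dedecker, F.~Merlev\`ede, E.~Rio. Rates of convergence in the central limit theorem for martingales in the non stationary setting. arXiv:2101.06956, 2021.
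\bibitem{Fan} X.~Fan. Exact rates of convergence in some martingale central limit theorems. \emph{J. Math. Anal. Appl.}, 469(2), 2019.
\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{HKM} S.~U.~Haque, S.~Khodadadian, S.~T.~Maguluri. Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364, 2024.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{HNTW} D.~Huang, J.~Niles-Weed, J.~A.~Tropp, R.~Ward. Matrix concentration for products. \emph{Found. Comput. Math.}, 22, 2022.
\bibitem{KY} H.~Kushner, G.~Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{Liang} F.~Liang. Trajectory averaging for stochastic approximation MCMC algorithms. \emph{Ann. Statist.}, 38(5), 2010.
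\bibitem{MZ} R.~Ma, S.~Zhang. Multiplier subsample bootstrap for statistics of time series. \emph{J. Statist. Plann. Inference}, 233, 2024.
\bibitem{MNS} E.~Moulines, A.~Naumov, S.~Samsonov. A note on concentration inequalities for the overlapped batch mean variance estimators for Markov chains. arXiv:2505.08456, 2025.
\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22(4), 1994.
\bibitem{PJ} B.~T.~Polyak, A.~B.~Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30(4), 1992.
\bibitem{RX} \'E.~Ricard, Q.~Xu. A noncommutative martingale convexity inequality. \emph{Ann. Probab.}, 44(2), 2016.
\bibitem{Rio97} E.~Rio. About the Lindeberg method for strongly mixing sequences. \emph{ESAIM Probab. Stat.}, 1, 1997.
\bibitem{Rio09} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22, 2009.
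\bibitem{SSMN} S.~Samsonov, M.~Sheshukova, E.~Moulines, A.~Naumov. Statistical inference for linear stochastic approximation with Markovian noise. \emph{NeurIPS}, 38, 2025. Numbering follows arXiv:2505.19102.
\bibitem{Srikant} R.~Srikant. Rates of convergence in the central limit theorem for Markov chains, with an application to TD learning. arXiv:2401.15719, 2024.
\bibitem{SY} R.~Srikant, L.~Ying. Finite-time error bounds for linear stochastic approximation and TD learning. \emph{COLT}, 2019.
\bibitem{WLWR} W.~Wu, G.~Li, Y.~Wei, A.~Rinaldo. Statistical inference for temporal difference learning with linear function approximation. arXiv:2410.16106, 2024.
\bibitem{WWR} W.~Wu, Y.~Wei, A.~Rinaldo. Uncertainty quantification for Markov chains with application to temporal difference learning. arXiv:2502.13822, 2025.
\bibitem{ZX} Y.~Zhang, Q.~Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480, 2026.
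\end{thebibliography}

\appendix

\section{Step sizes, weights and a probability inequality}
We assume A1--A3 throughout the appendix. For vectors we use the norm $|x|=(x^\top Lx)^{1/2}\asymp\|x\|$, and for matrices the induced norm. For scalars, $|\cdot|$ is the modulus. We write $\|X\|_p=(\E|X|^p)^{1/p}$.

Put $a=1/(8\|L\|)$. For $0\le\alpha\le1/(2\|L\|C_{\mathbf A}^2)$,
\[
|(\Id-\alpha\bA)x|^2=|x|^2-\alpha\|x\|^2+\alpha^2|\bA x|^2\le(1-4a\alpha)|x|^2 .
\]
Let $\delta_k=\alpha_k^{-1}-\alpha_{k-1}^{-1}$, so that $0\le\delta_k\le k_0^{\gamma-1}/c_0$. A large $n_0$ forces a large $k_0$, and so makes $\alpha_0$ and all $\delta_k$ smaller than any given constant. We may therefore assume
\begin{equation}\label{eq:steps}
|\Id-\alpha_k\bA|\le1-2a\alpha_k,\qquad \delta_k\le a/2,\qquad \alpha_0\le\min\{1,1/(3a)\}.
\end{equation}
In particular, $\alpha_{k-1}\le2\alpha_k$ and $\alpha_{k-1}-\alpha_k\le a\alpha_k^2$. Set $\beta_k=\prod_{j=1}^k(1-a\alpha_j)$. Since
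$\beta_k/\alpha_k-\beta_{k+1}/\alpha_{k+1}=(a-\delta_{k+1})\beta_k\ge a\beta_k/2$, we have
\begin{equation}\label{eq:beta}
\beta_k/\alpha_k\ \text{ is decreasing},\qquad \sum_{j\ge k}\beta_j\le\frac2a\,\frac{\beta_k}{\alpha_k}.
\end{equation}

\begin{lemma}\label{lem:weights}
For $0\le k\le m\le n$ we have $|Q_{k,m}|\le2/a$ and $\sum_{j=1}^m|Q_{j,m}-\bA^{-1}|\lesssim n^\gamma$. Consequently $|\sigma_n^2(u)-\sigma^2(u)|\lesssim n^{\gamma-1}$ and $\sigma_n(u)\asymp\sigma(u)\asymp1$.
\end{lemma}
\begin{proof}
The first bound follows from $|G_{k+1:j}|\le\beta_j/\beta_k$ and \eqref{eq:beta}. For the second, the definition of the weights gives
$Q_{j-1,m}/\alpha_{j-1}=\Id+(\Id-\alpha_j\bA)Q_{j,m}/\alpha_j$.
Thus $E_j=(Q_{j,m}-\bA^{-1})/\alpha_j$ satisfies $E_{j-1}=(\Id-\alpha_j\bA)E_j+\delta_j\bA^{-1}$. By \eqref{eq:steps},
\[
2a\,|Q_{j,m}-\bA^{-1}|=2a\alpha_j|E_j|\le|E_j|-|E_{j-1}|+\delta_j|\bA^{-1}|.
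\]
Sum over $1\le j\le m$. As $Q_{m,m}=0$, the right-hand sides add up to at most $2|\bA^{-1}|/\alpha_m\lesssim n^\gamma$.

Replacing each $Q_{k,n}$ by $\bA^{-1}$ therefore changes $n\sigma_n^2(u)$ by at most $Cn^\gamma$, and turns it into $(n-2)\sigma^2(u)$. Finally, $\sigma(u)\asymp1$ by A2, and then $\sigma_n(u)\asymp1$ for $n\ge n_0$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $p\ge2$, and let $X,Y$ be bounded random vectors in a Euclidean space with $\E[Y\mid X]=0$. Then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. Hence bounded martingale differences $Y_k$ satisfy
\begin{equation}\label{eq:burk}
\Bigl\|\sum_kY_k\Bigr\|_p^2\le p\sum_k\|Y_k\|_p^2 .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\|X\|_p>0$. Let $\psi(t)=\E|X+tY|^p$. Jensen's inequality gives $\psi(t)\ge\psi(0)>0$ for all real $t$, so $\psi'(0)=0$. Differentiating twice and using H\"older's inequality,
\[
\psi''(t)\le p(p-1)\E\bigl[|X+tY|^{p-2}|Y|^2\bigr]\le p(p-1)\psi(t)^{1-2/p}\|Y\|_p^2 .
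\]
Since $2/p\le1$, we get $(\psi^{2/p})''\le(2/p)\psi^{2/p-1}\psi''\le2(p-1)\|Y\|_p^2$. Taylor's formula for $\psi^{2/p}$ on $[0,1]$ proves the first claim, and \eqref{eq:burk} follows by induction.
\end{proof}

\section{Last iterate and remainder bounds}
With $h$ and $H$ as in \eqref{eq:md}, define the corrected iterates
\[
y_k=\Delta_k-\alpha_kf_k,\qquad f_k=h(Z_k)+H(Z_k)\Delta_k .
\]
Since $|f_k|\lesssim1+|\Delta_k|$ and $\alpha_0$ is small,
\begin{equation}\label{eq:equiv}
|y_k|\lesssim|\Delta_k|+\alpha_k,\qquad|\Delta_k|\lesssim|y_k|+\alpha_k .
\end{equation}
By \eqref{eq:md}, the term in braces in \eqref{eq:error} equals
$\mu_k+\Lambda_k\Delta_{k-1}+f_{k-1}-f_k+H(Z_k)(\Delta_k-\Delta_{k-1})$.
Substituting this into \eqref{eq:error} gives the recursion on which the proof rests:
\begin{equation}\label{eq:key}
y_k=(\Id-\alpha_k\bA)y_{k-1}-\alpha_k(\mu_k+\Lambda_k\Delta_{k-1})+\alpha_k^2r_k,
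\qquad|r_k|\lesssim1+|\Delta_{k-1}| .
\end{equation}
Here
\[
\alpha_k^2r_k=\{(\alpha_{k-1}-\alpha_k)\Id-\alpha_{k-1}\alpha_k\bA\}f_{k-1}-\alpha_kH(Z_k)(\Delta_k-\Delta_{k-1}).
\]
The bound on $r_k$ follows from \eqref{eq:steps} and $|\Delta_k-\Delta_{k-1}|\lesssim\alpha_k(1+|\Delta_{k-1}|)$.

\begin{proposition}\label{prop:last}
There is a constant $c_*\in(0,1]$ such that, uniformly in $2\le p\le c_*/\alpha_0$ and $k\ge0$,
\[
\|y_k\|_p+\|\Delta_k\|_p\lesssim\sqrt{p\alpha_k}+\beta_k|\Delta_0| .
\]
\end{proposition}
\begin{proof}
Let $\nu_k=\|y_k\|_p$. Apply Lemma~\ref{lem:smooth} to the first two terms of \eqref{eq:key} and the triangle inequality to the third. With \eqref{eq:equiv}, this gives
\[
\nu_k\le\bigl\{(1-2a\alpha_k)^2\nu_{k-1}^2+Cp\alpha_k^2(1+\nu_{k-1})^2\bigr\}^{1/2}+C\alpha_k^2(1+\nu_{k-1}).
\]
As $p\alpha_k^2\le1$, the square root is $\lesssim1+\nu_{k-1}$. Squaring, we find a constant $C_1$ with
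\[
\nu_k^2\le(1-2a\alpha_k)^2\nu_{k-1}^2+C_1p\alpha_k^2(1+\nu_{k-1}^2).
\]
Take $c_*=\min\{1,a/C_1\}$. Then $C_1p\alpha_k^2\le a\alpha_k$. Since $(1-2x)^2+x\le(1-x)^2$ for $0\le x\le1/3$,
\[
\nu_k^2\le(1-a\alpha_k)^2\nu_{k-1}^2+C_1p\alpha_k^2 .
\]
By \eqref{eq:beta} we have $(1-a\alpha_k)\alpha_{k-1}\le\alpha_k$, so induction yields $\nu_k^2\le\beta_k^2\nu_0^2+(C_1/a)p\alpha_k$. We conclude by \eqref{eq:equiv} and $\beta_k\alpha_0\le\alpha_k$.
\end{proof}

From now on we fix $p=c\log n$ with $c=c_*g^\gamma/c_0$. By A3, $2\le p\le c_*/\alpha_0$. Markov's inequality gives
\begin{equation}\label{eq:markov}
\PP\bigl(|X|>e^{1/c}\|X\|_p\bigr)\le1/n .
\end{equation}
Put $K=|\Delta_0|/\alpha_0\asymp k_0^\gamma\|\theta_0-\ts\|$ and $\tau_{t,m}=\sum_{k=t+1}^m\alpha_k$.

\begin{proposition}\label{prop:block}
For $0\le t<m\le n$,
\[
\sum_{k=t}^{m-1}\Delta_k=\frac{Q_{t,m}y_t}{\alpha_t}-\sum_{k=t+1}^mQ_{k,m}\mu_k+R_{t,m},
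\qquad\|R_{t,m}\|_p\lesssim\tau_{t,m}+p^2+K .
\]
\end{proposition}
\begin{proof}
Unroll \eqref{eq:key} from time $t$, and add up $y_t,\dots,y_{m-1}$. This gives the identity with
\begin{equation}\label{eq:R}
R_{t,m}=\sum_{k=t+1}^m(\alpha_{k-1}f_{k-1}+\alpha_kQ_{k,m}r_k)-\sum_{k=t+1}^mQ_{k,m}\Lambda_k\Delta_{k-1}.
\end{equation}
We use Proposition~\ref{prop:last} together with $|Q_{k,m}|\lesssim1$, $p\alpha_0\le1$ and $\sum_k\beta_k\lesssim1/\alpha_0$. The $L^p$ norm of the first sum is at most
\[
C\sum_{k=t+1}^m\alpha_k(1+\|\Delta_{k-1}\|_p)\lesssim\tau_{t,m}+K .
\]
The second sum is a martingale. By \eqref{eq:burk}, its squared $L^p$ norm is at most
\[
Cp\sum_{k=t+1}^m\|\Delta_{k-1}\|_p^2\lesssim p^2\tau_{t,m}+p|\Delta_0|^2/\alpha_0\le(\tau_{t,m}+p^2)^2+K^2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:D}
The remainder in \eqref{eq:MD} satisfies $\|D\|_p\lesssim n^{1-\gamma}+K$. Hence $|D|\lesssim n^{1-\gamma}+K$ with probability at least $1-1/n$.
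\end{corollary}
\begin{proof}
Proposition~\ref{prop:block} with $t=0$ and $m=n$ gives $D=u^\top(Q_{0,n}y_0/\alpha_0-Q_{1,n}\mu_1+R_{0,n})$. Here $|y_0|/\alpha_0\lesssim1+K$ by \eqref{eq:equiv}, and $\tau_{0,n}+p^2\lesssim n^{1-\gamma}$. The second claim follows from \eqref{eq:markov}.
\end{proof}

\section{Normal approximation for the martingale term}\label{app:mart}
By \eqref{eq:md}, $\E[\mu_k\mu_k^\top\mid\F_{k-1}]=V(Z_{k-1})$, where $V=\MK[(\eps+h)(\eps+h)^\top]-hh^\top$. The function $V$ is bounded, and $\pi(V)=\pi(\eps\eps^\top+\eps h^\top+h\eps^\top)=\Sigma_\eps$. Thus \eqref{eq:mixing} gives, almost surely,
\begin{equation}\label{eq:forget}
\bigl\|\E[\mu_k\mu_k^\top\mid\F_j]-\Sigma_\eps\bigr\|\lesssim\rho^{k-j},\qquad0\le j<k .
\end{equation}
We use Esseen's smoothing inequality \cite[Section~XVI.3]{Feller}: if $X$ is a centered random variable and $s,T>0$, then
\begin{equation}\label{eq:esseen}
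\dK\bigl(X,\N(0,s^2)\bigr)\le\frac1\pi\int_{-T}^T\bigl|\E e^{itX}-e^{-s^2t^2/2}\bigr|\frac{dt}{|t|}+\frac{24}{\pi\sqrt{2\pi}\,sT}.
\end{equation}

\begin{proposition}\label{prop:mart}
With $s^2=n\sigma_n^2(u)$, we have $\dK(M,\N(0,s^2))\lesssim n^{-1/4}$.
\end{proposition}
\begin{proof}
Write $M=\sum_{k=1}^nX_k$ with $X_k=q_k^\top\mu_k$, where $q_1=0$ and $q_k=-Q_{k,n}^\top u$ for $k\ge2$. Put $v_k=q_k^\top\Sigma_\eps q_k$, so that $\sum_kv_k=s^2$. By A2 and Lemma~\ref{lem:weights},
\[
X_k^2\lesssim\|q_k\|^2\lesssim v_k\lesssim1 .
\]
Fix $|t|\le1$. Set $\chi_k=e^{it(X_1+\dots+X_k)}$ and $\lambda_k=e^{-t^2v_k/2}$.

In the identity $\chi_{k-1}=1+\sum_{j=1}^{k-1}(\chi_j-\chi_{j-1})$, the $j$-th increment is $\F_j$-measurable and has modulus at most $C|t|$. Conditioning on $\F_j$ term by term and using \eqref{eq:forget}, we get
\begin{equation}\label{eq:cov}
\bigl|\E[\chi_{k-1}(X_k^2-v_k)]\bigr|\lesssim v_k\Bigl(\rho^k+|t|\sum_{j=1}^{k-1}\rho^{k-j}\Bigr)\lesssim v_k(\rho^k+|t|).
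\end{equation}
Taylor's formula gives $e^{itX_k}-\lambda_k=itX_k-\tfrac12t^2(X_k^2-v_k)+O(|t|^3v_k)$. Multiply by $\chi_{k-1}$ and take expectations. The linear term vanishes by the martingale property. Hence, by \eqref{eq:cov},
\[
|\E\chi_k-\lambda_k\E\chi_{k-1}|\lesssim t^2v_k(|t|+\rho^k)\lesssim(1-\lambda_k)|t|+t^2\rho^k ,
\]
where the last step uses that $t^2v_k$ is bounded. The errors $e_k=|\E\chi_k-\lambda_1\cdots\lambda_k|$ therefore satisfy $e_0=0$ and
\[
e_k\le\lambda_ke_{k-1}+(1-\lambda_k)C|t|+Ct^2\rho^k .
\]
By induction, $e_k\le C|t|+Ct^2\sum_{j=1}^k\rho^j$. At $k=n$ this says that $|\E e^{itM}-e^{-s^2t^2/2}|\lesssim|t|$ for $|t|\le1$. Apply \eqref{eq:esseen} with $T=n^{-1/4}$, and recall that $s\asymp\sqrt n$.
\end{proof}

\begin{remark}
If uniformity in $\theta_0$ is not required, second moments suffice for Theorem~\ref{th:BE}, and $k_0$ need not grow with $n$. Fix $\gamma>1/2$, $\theta_0$, and a $k_0$ so large that \eqref{eq:steps}, \eqref{eq:equiv} and $2\le c_*/\alpha_0$ hold. By \eqref{eq:R}, $|D|\lesssim n^{1-\gamma}+K+D'$, where
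\[
D'=\sum_{k=1}^n\alpha_k|\Delta_{k-1}|+\Bigl|\sum_{k=1}^nQ_{k,n}\Lambda_k\Delta_{k-1}\Bigr| .
\]
The Cauchy--Schwarz inequality, orthogonality and Proposition~\ref{prop:last} with $p=2$ give $\E D'^2\lesssim\sum_{k<n}\E|\Delta_k|^2=O(n^{1-\gamma})$. Hence $\PP(D'>n^{1/2-\gamma/3})=O(n^{-\gamma/3})$. Since $n^{-\gamma/3}=(n^{-1/4})^{2/3}(n^{1/2-\gamma})^{1/3}$, inequality \eqref{eq:perturb} again gives the rate $O(n^{-1/4}+n^{1/2-\gamma})$.
\end{remark}

\section{Proof of Proposition~\ref{prop:var}}\label{app:var}
For $x\in\R^N$ put $[x]=\bigl(\frac1{Nb}\sum_{t=0}^{N-1}x_t^2\bigr)^{1/2}$. This is a norm. For random $x$, Minkowski's inequality in $L^{p/2}$ gives
\begin{equation}\label{eq:mink}
\bigl\|[x]\bigr\|_p^2\le\frac1{Nb}\sum_{t=0}^{N-1}\|x_t\|_p^2 .
\end{equation}
Recall that $N\ge n/2$ and $p\asymp\log n$. Define
\[
S_t=u^\top\sum_{k=t}^{t+b-1}\Delta_k-\frac bn(M+D),\qquad
W_t=-\sum_{k=t+1}^{t+b}u^\top\bA^{-1}\mu_k .
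\]
Then $\hat\sigma(u)=[S]$, so $|\hat\sigma(u)-\sigma(u)|\le[S-W]+\bigl|[W]-\sigma(u)\bigr|$. By \eqref{eq:markov}, it suffices to bound both terms in $L^p$ by $C\mathcal E_{n,b}$.

\paragraph{The term $[S-W]$.} By Proposition~\ref{prop:block},
\[
S_t-W_t=u^\top\Bigl\{\frac{Q_{t,t+b}\,y_t}{\alpha_t}-\sum_{k=t+1}^{t+b}(Q_{k,t+b}-\bA^{-1})\mu_k+R_{t,t+b}\Bigr\}-\frac bn(M+D).
\]
Up to constants, the $L^p$ norms of the four terms are bounded, in order, by
\begin{itemize}
\item $\sqrt{pn^\gamma}+K$, by Proposition~\ref{prop:last} and \eqref{eq:beta};
\item $\sqrt{pn^\gamma}$, by \eqref{eq:burk} and the two bounds on the weights in Lemma~\ref{lem:weights};
\item $\tau_{t,t+b}+\sqrt{pn^\gamma}+K$, by Proposition~\ref{prop:block} and $p^2\lesssim\sqrt{pn^\gamma}$;
\item $b\sqrt{p/n}+K$, by \eqref{eq:burk} for $M$, Corollary~\ref{cor:D} for $D$, and $\gamma\ge1/2$.
\end{itemize}
Each index lies in at most $b$ blocks, so the Cauchy--Schwarz inequality gives
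$\sum_t\tau_{t,t+b}^2\le b^2\sum_{k=1}^n\alpha_k^2\lesssim b^2\log n$.
Now \eqref{eq:mink} yields
\[
\bigl\|[S-W]\bigr\|_p\lesssim\frac{\sqrt{pn^\gamma}+K}{\sqrt b}+\sqrt{\frac{pb}n}\lesssim\mathcal E_{n,b}.
\]

\paragraph{The term $[W]-\sigma(u)$.} Orthogonality of martingale differences and \eqref{eq:forget} give
\[
\bigl|\E[W_t^2\mid\F_t]-b\sigma^2(u)\bigr|\lesssim1 .
\]
Let $U_t=W_t^2-\E[W_t^2\mid\F_t]$. By \eqref{eq:burk} with exponent $2p$, we have $\|U_t\|_p\le2\|W_t\|_{2p}^2\lesssim pb$. The variable $U_t$ is $\F_{t+b}$-measurable and centered given $\F_t$. So for each $0\le r<b$, the variables $U_r,U_{r+b},U_{r+2b},\dots$ with index below $N$ are martingale differences, and there are at most $n/b$ of them. Applying \eqref{eq:burk} to each of these $b$ sequences,
\[
\bigl\|[W]^2-\sigma^2(u)\bigr\|_p\lesssim\frac1b+\frac1{Nb}\cdot b\cdot\sqrt{\frac{pn}b}\cdot pb
\lesssim\frac1b+p^{3/2}\sqrt{\frac bn}\lesssim\mathcal E_{n,b}.
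\]
Finally, $\bigl|[W]-\sigma(u)\bigr|\le\bigl|[W]^2-\sigma^2(u)\bigr|/\sigma(u)$ and $\sigma(u)\asymp1$. This completes the proof.\qed

\end{document}
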